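\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}

\title{Routing One or Many Firefighters: A Short, Self-Contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $L_p$~TSP, vehicles visit the points of a metric space, and the cost is the $p$-norm of the visit times. Farhadi, Moondra, Tetali and Toriello gave approximation factors of $4.27$ for one vehicle and $10.92$ for many vehicles when $p=2$, and $8/(p\ln4)^{1/p}$ and $18p$, respectively, for general $p$. Their proofs import a theorem on good $k$-trees and, for many vehicles, solve and round a linear program of exponential size. We prove all four bounds, for every fixed $p\ge1$, without either ingredient. One deterministic greedy algorithm and one calculation give them all, and the required tour-finding subroutine is proved in full. The argument also lowers $18p$ to $11.08p$, and recovers the $(8+\eps)$-approximation for single-vehicle All-Norm TSP for every fixed $\eps>0$.
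\end{abstract}

\section{Introduction}

The Traveling Salesman Problem judges a route by when it ends, and the Traveling Repairman Problem (TRP) by the average wait of the clients. Some applications fall between the two. The area lost to a spreading fire, for instance, grows roughly as the square of the delay. This led Farhadi, Toriello and Tetali \cite{FTT21} to study $L_p$~TSP, which minimizes the $p$-norm of the visit times, and to call the case $p=2$ the Traveling Firefighter Problem (TFP).

The main results of Farhadi, Moondra, Tetali and Toriello \cite{FMTT22} are approximation guarantees for these problems on general metrics, with one vehicle or many. This paper gives a simpler proof of those guarantees, in three steps.

\medskip\noindent\textbf{Tours Instead of Trees.}
The proofs in \cite{FMTT22} use \emph{good $k$-trees}: for every $k$, a rooted tree on $k$ vertices that is at most $1+\eps$ times as long as the shortest rooted path on $k$ vertices. Each tree is eventually doubled into a tour. We construct the tour directly. This is easier, because an arc of a tour can carry any desired fraction of its weight at the same fraction of its length.

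\medskip\noindent\textbf{Discounting Instead of LP Rounding.}
The vehicles take turns proposing tours, and each proposal slightly discounts the vertices on it. This replaces the configuration linear programs, their duals and the approximate separation oracle.

\medskip\noindent\textbf{One Recurrence.}
We track only the number of unvisited vertices. Summing a recurrence for this number gives all four $L_p$ bounds.

\subsection{On TRP \& $k$-MST Literature}

Concatenating tours of geometrically growing length is due to Blum et al.\ \cite{BCC94}. Averaging over the offset of the lengths and over the direction of each tour comes from \cite{GK98,CGRT03}. For several depots, Chekuri and Kumar \cite{CK04} used greedy covering, and Post and Swamy \cite{PS15} did better by rounding a configuration LP. Our recurrence~\eqref{eq:rec} is a counting version of theirs, and the function $f_p$ below is the one obtained in \cite{FMTT22}. The discounting step is a discrete form of the continuous greedy method \cite{CCPV11}. All-Norm TSP was introduced by Golovin et al.\ \cite{GGKT08}.

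Our subroutine uses the growth process of Goemans and Williamson \cite{GW95}. Chaudhuri et al.\ \cite{CGRT03} observed that it loses no factor when compared with paths; see \cite{PS15,DFPS21} for generalizations. Guessing a few points of the optimum is the idea of Arora and Karakostas \cite{AK06}. Finding a threshold price and changing one tie at a time is due to Garg \cite{Gar96,Gar05}, and is developed in \cite{PFF20,PR19,BMWW23}. Our part is the short exchange argument for ties (Lemma~\ref{lem:exchange}), the interpolation by a tour (Lemma~\ref{lem:mix}), and the assembly of these ideas into a complete proof.

There is a further reason to want a self-contained argument. Griesbach, Hommelsheim and Klimm \cite{GHK26} object that \cite{FTT21} needs exact good $k$-trees for all $k$, while \cite{CGRT03} supplies them only for some $k$. Avoiding these trees, they obtain about $11.28$ for single-vehicle TFP, and factors tending to $16$ as $p$ grows. Both \cite{FMTT22} and \cite{PS15} attribute a $(1+\eps)$ version to \cite{CGRT03}. Our proof uses neither version.

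\subsection{Problem Definition \& Notation}

Let $d$ be a metric with rational values on a finite set $V$; distinct points may be at distance zero. A \emph{tour} is a closed walk. For a graph or walk $H$, we write $d(H)$ for its length and, given vertex weights $w$, we write $w(H)$ for the total weight of its distinct vertices.

\begin{definition}[$L_p$~TSP]
The input is $(V,d)$ and a list of depots $s_1,\dots,s_K\in V$, not necessarily distinct. A solution consists of one walk from each depot, and the walks together must visit all of $V$. They start at time zero and are traveled at unit speed. The cost is $\|\ell\|_p$, where $\ell_v$ is the first time at which a vehicle reaches $v$.
\end{definition}

Shortcutting turns the walks into paths without delaying any visit.

\subsection{Summary of Results \& Techniques}

\begin{theorem}\label{thm:single}
Single-vehicle TFP has a deterministic polynomial-time $4.27$-approximation. For every fixed real $p\ge1$, single-vehicle $L_p$~TSP has a deterministic polynomial-time $8/(p\ln4)^{1/p}$-approximation.
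\end{theorem}

\begin{theorem}\label{thm:multi}
With any number of vehicles and arbitrary depots, TFP has a deterministic polynomial-time $10.92$-approximation. For every fixed real $p\ge1$, the same holds for $L_p$~TSP with the factor $4p\cdot2.77^{1/p}\le11.08p$.
\end{theorem}

\begin{theorem}\label{thm:all}
For one vehicle and every fixed $\eps>0$, one can find in polynomial time a route that is $(8+\eps)$-approximate for all monotone symmetric norms of the visit times simultaneously.
\end{theorem}

These are the general-metric guarantees of \cite{FMTT22}, with $11.08p$ in place of $18p$. As in that paper, the accuracy parameters may depend on $p$. Its reduction to Segmented TSP and its $1.78$ lower bound are separate results that we do not revisit. All three theorems use the following subroutine.

\begin{lemma}\label{lem:tour}
Fix $\eps>0$. Given $s\in V$, a rational budget $t>0$ and rational weights $w\ge0$, one can find in polynomial time a tour $C$ through $s$ such that $d(C)\le2(1+\eps)t$, and $w(C)\ge w(P)$ for every path $P$ from $s$ with $d(P)\le t$.
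\end{lemma}

Section~\ref{sec:tour} proves the lemma, and Section~\ref{sec:route} proves the theorems. Beyond elementary facts, we use only the following standard result \cite{Sch86}. An explicitly listed rational system of linear inequalities can be solved in polynomial time. If a variable has a finite supremum or infimum over the solutions, that value is attained and is a rational of polynomial bit size.

\section{A Tour as Heavy as the Best Path}\label{sec:tour}

We put a price on weight and find two nearly identical trees at the same price, one within the budget and one beyond it. We then interpolate between them. Until Section~\ref{sec:finish}, fix a finite metric space $(X,d)$, integer weights $w\ge0$, and a nonempty set $Q\subseteq X$ of compulsory vertices.

\subsection{Growing \& Pruning}

\begin{definition}[Run]
A \emph{run at price $\lambda\ge0$} maintains a partition of $X$ into \emph{clusters}, initially singletons, and numbers $y_A$ for $A\subseteq X$, initially zero. The \emph{credit} of a cluster $A$ is infinite if $A$ meets $Q$, and is $\lambda w(A)-\sum_{B\subseteq A}y_B$ otherwise. A current cluster with positive credit is \emph{active}. The \emph{load} of an edge $e$ is the sum of $y_A$ over the sets $A$ containing exactly one end of $e$. The edge is \emph{tight} if its load is $d(e)$. Two kinds of steps are allowed, in any order, until one cluster remains.
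\begin{itemize}
\item \emph{Wait.} Time passes, and each $y_A$ grows at unit rate while $A$ is active. No load may exceed the length of its edge.
\item \emph{Merge.} Choose a tight edge between two current clusters, active or not, and unite them.
\end{itemize}
\end{definition}

Credits are never negative, and they add up when clusters merge. The merge edges form a spanning tree $F$. The clusters that occur form a laminar family, and each induces a subtree of $F$. A cluster meeting $Q$ is always active, so merging whenever possible completes a run in $O(|X|)$ events and in polynomial time.

A \emph{dead family} of a run is a family $\D$ of clusters such that each member ends with credit zero, and for every other cluster $A$, $y_A$ equals the lifetime of $A$. By default we take all clusters that end with credit zero. To \emph{prune} $F$, repeatedly delete the vertices of a set $A\in\D$ that is left by exactly one edge of the remaining tree, breaking ties by a fixed rule. The resulting tree contains $Q$.

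\begin{lemma}\label{lem:price}
Let $T$ be the pruned tree of a run at price $\lambda$, for any dead family. For every path $P$ in $X$ that contains $Q$,
\[
d(T)-d(P)\le2\lambda\bigl(w(T)-w(P)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\deg_H(A)$ count the edges of $H$ leaving $A$. Consider a moment strictly between events, and let $a_H$ count the active clusters that meet $H$.

Contracting the current clusters turns $T$ into a tree. An inactive node of this tree lies in $\D$, so it is not a leaf. It is not the only node either, since $T$ contains $Q$. Hence inactive nodes have degree at least two, and $\sum_{A\text{ active}}\deg_T(A)\le2a_T-2$.

Every cluster that meets $P$ contains a maximal subpath of $P$. Both ends of this subpath continue out of the cluster, except at the two ends of $P$. Hence $\sum_{A\text{ active}}\deg_P(A)\ge2a_P-2$.

The edges of $T$ are tight and no edge of $P$ is overloaded, so integrating over time gives
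\[
\frac{d(T)-d(P)}2\le\sum_{A\text{ meets }T}y_A-\sum_{A\text{ meets }P}y_A
=\sum_{A\text{ misses }P}y_A-\sum_{A\text{ misses }T}y_A .
\]
The maximal clusters missing $P$ are disjoint, avoid $Q$ and have nonnegative credit. So the first sum on the right is at most $\lambda(w(X)-w(P))$. The vertices outside $T$ form a disjoint union of clusters of credit zero. So the second sum is at least $\lambda(w(X)-w(T))$.
\end{proof}

\subsection{From One Run to Another}

\begin{lemma}\label{lem:exchange}
Any two runs at the same price can be joined, in polynomial time, by a sequence of runs at that price in which consecutive spanning trees differ by at most one exchange of edges.
\end{lemma}

\begin{proof}
Consider the first merge at which the two runs disagree, in edge or in time. Name them $R$ and $R'$ so that $R$ makes this merge no later than $R'$, say along $e$ at time $\tau$. The runs agree until then, so $e$ is tight at time $\tau$ in $R'$ too. Let $f$ be the merge edge of $R'$ that first puts both ends of $e$ in one cluster; possibly $f=e$. Modify $R'$ by making the merge along $e$ at time $\tau$ its next merge, and omitting the merge along $f$.

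The result is a run. Indeed, between $\tau$ and the merge along $f$, the two clusters of $R'$ containing the ends of $e$ have credit zero whenever time passes, since otherwise $e$ would be overloaded. Their union then has credit zero as well. So uniting them early changes no $y_A$, and all other merges remain available. From the merge along $f$ onward, the partitions are unchanged.

This modification exchanges $f$ for $e$ and makes the two runs agree on one more merge. After at most $|X|-1$ such modifications, each applied to one of the two runs, they coincide.
\end{proof}

\subsection{Interpolating by a Tour}

\begin{lemma}\label{lem:mix}
Suppose that $Q=\{q_0,\dots,q_m\}$ with $d(q_{i-1},q_i)\le\delta$ for all $i$, and that every vertex of $X$ is within $\delta$ of $Q$. Let $T_1,T_2$ be trees containing $Q$ whose union has at most one cycle. For rational $\theta\in[0,1]$, put
\[
L=\theta d(T_1)+(1-\theta)d(T_2),\qquad W=\theta w(T_1)+(1-\theta)w(T_2).
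\]
One can find in polynomial time a tour through $Q$ of length at most $2L+4\delta$ and weight at least $W$.
\end{lemma}

\begin{proof}
Let $B$ be the forest of vertices and edges common to $T_1$ and $T_2$. The union has no more edges than vertices, so inclusion--exclusion gives $|E(B)|\ge|V(B)|-2$. Thus $B$ has at most two components. If it has two, an edge of length at most $\delta$ joins them, by $Q\subseteq V(B)$ and the assumptions on $Q$.

Call the components of $T_1-V(B)$ and of $T_2-V(B)$ \emph{branches}. They are pairwise vertex-disjoint. Attach each to $B$ by one edge of its own tree, and count this edge in its length. Take all of $B$, a $\theta$ fraction of each branch of $T_1$, and a $1-\theta$ fraction of each branch of $T_2$. This has length at most $L$ and weight $W$. The greedy rule for fractional knapsack does at least as well with at most one fractional branch $Z$, say with fraction $\alpha$. Let $H$ be the tree formed by $B$, the joining edge if needed, and the whole branches chosen. Then
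\[
d(H)+\alpha d(Z)\le L+\delta,\qquad w(H)+\alpha w(Z)\ge W.
\]

If no branch is fractional, double $H$. Otherwise double $Z$ into a tour. A uniformly random arc spanning an $\alpha$ fraction of this tour contains each vertex with probability at least $\alpha$; if the tour has length zero, take all of it. By trying the arcs that start at a vertex, we find a walk between two vertices $x,x'$ of $Z$ with length at most $2\alpha d(Z)$ and weight at least $\alpha w(Z)$.

Choose $q,q'\in Q$ within $\delta$ of $x,x'$, respectively. Go from $q$ to $x$, along the walk to $x'$, and on to $q'$. Return to $q$ through all of $H$, using the edges of its $q'$--$q$ path once and its other edges twice. The total length is at most $2\alpha d(Z)+2\delta+2d(H)\le2L+4\delta$.
\end{proof}

\subsection{Finding the Price}\label{sec:finish}

\begin{proof}[Proof of Lemma~\ref{lem:tour}]
Scale the weights to integers, and let $m=\lceil4/\eps\rceil$ and $\delta=2t/m$. Subdivide every edge into $m$ equal parts by vertices of weight zero, and use shortest-path distances. The original distances are unchanged, and the new vertices can be shortcut at the end.

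Let $P$ be a heaviest path from $s$ of length at most $t$ in the original metric. After subdivision its edges have length at most $t/m$. So it can be cut at vertices $s=q_0,q_1,\dots,q_m$ into $m$ subpaths of length at most $\delta$: let $q_i$, for $i\ge1$, be the last vertex reached by time $it/m$. We try all sequences of $m+1$ vertices that start at $s$ and have steps of length at most $\delta$. There are polynomially many, and we keep the heaviest tour found that meets the length bound. Hence we may assume that $Q=\{q_0,\dots,q_m\}$ is known. Let $X$ consist of the vertices within $\delta$ of $Q$. It contains $P$.

Call a run \emph{short} if its pruned tree $T$ has $d(T)\le t$, and \emph{long} otherwise. By Lemma~\ref{lem:price}, a run at price $0$ is short. If the run we compute at price $t$ is short, the same lemma gives $w(P)-w(T)\le1/2$. Then $w(T)\ge w(P)$, and we double $T$. Otherwise, bisection maintains prices $\lambda^-<\lambda^+$ with a short run at $\lambda^-$ and a long run at $\lambda^+$.

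We next move both runs to a common price. The \emph{type} of a run is its sequence of merge edges together with its dead family $\D$. It determines the clusters and the pruned tree. The runs of a given type with $0\le\lambda\le t$ are exactly the solutions of a polynomial-size linear system in $\lambda$, the merge times and the final values $y_A$ of the clusters:
\begin{itemize}
\item the merge times are nonnegative and nondecreasing;
\item $y_A$ lies between zero and the lifetime of $A$, and equals the lifetime for $A\notin\D$;
\item final credits are nonnegative, and are zero for $A\in\D$;
\item final loads are at most the edge lengths, with equality on merge edges.
\end{itemize}
(Given a solution, let each $A$ grow during the first $y_A$ time units of its life.) So the prices at which a type occurs form a closed interval. Its endpoints are rationals with denominators at most some $\Delta$ of polynomial bit size, the same for all types. Bisect until $\lambda^+-\lambda^-<\Delta^{-2}$. The intervals of our two types now intersect, since otherwise two distinct endpoints would lie in $[\lambda^-,\lambda^+]$. Solving the two systems together gives a short run and a long run at one price $\lambda$.

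Join these runs by Lemma~\ref{lem:exchange}. List the short tree, then the pruned trees of the runs in the sequence, then the long tree. Some consecutive pair $T_1,T_2$ has $d(T_1)\le t<d(T_2)$. Their union lies in a spanning tree plus at most one edge. Since $d(T_2)>d(P)$, Lemma~\ref{lem:price} shows that $\lambda>0$.

Choose $\theta$ in Lemma~\ref{lem:mix} so that $L=t$. Averaging Lemma~\ref{lem:price} over the two trees gives
\[
0\le t-d(P)\le2\lambda\bigl(W-w(P)\bigr).
\]
So Lemma~\ref{lem:mix} yields a tour through $s$ with weight at least $w(P)$ and length at most $2t+4\delta\le2(1+\eps)t$.
\end{proof}

\section{Single \& Multi Vehicle $L_p$~TSP}\label{sec:route}

Vertices at distance zero from a depot are served at time zero. Call the other $n$ vertices \emph{destinations}, and scale the metric so that each is at distance at least $1$ from every depot. Fix any reference solution consisting of paths, with visit times $\ell^*$. Let $N(t)$ count the destinations with $\ell^*_v>t$. The reference solution is used only in the analysis.

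Fix a rational $\eps>0$ and an integer $r\ge2$, and put
\[
\rho=0\quad\text{if }K=1,\qquad\qquad\rho=(1+1/r)^{-r}\quad\text{if }K>1.
\]

\subsection{One Round of Covering}

\begin{lemma}\label{lem:round}
Given a set $U$ of destinations and a rational $t>0$, one can find in polynomial time one tour for each vehicle, through its depot and of length at most $2(1+\eps)t$, such that the tours together miss at most $\rho|U|+(1-\rho)N(t)$ vertices of $U$.
\end{lemma}

\begin{proof}
Let $P_i$ be the longest prefix of the $i$th reference path with length at most $t$. Together these prefixes miss $N(t)$ destinations. Give weight $1$ to the vertices of $U$ and $0$ to the others. If $K=1$, one call to Lemma~\ref{lem:tour} suffices.

Otherwise make $r$ passes over the vehicles. On its turn, a vehicle \emph{proposes} the tour given by Lemma~\ref{lem:tour} for its depot and the current weights. The weights on that tour are then multiplied by $1-1/r$. Let $Y$ and $Y'$ be the total weight before and after a pass, and let $w'$ be the weights after it. Weights never increase and are at most $1$, so
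\[
Y-Y'\ge\frac1r\sum_iw'(P_i)\ge\frac{Y'-N(t)}r,
\qquad\text{and hence}\qquad
Y'-N(t)\le\frac{Y-N(t)}{1+1/r}.
\]
After $r$ passes, the total weight is therefore at most $\rho|U|+(1-\rho)N(t)$.

Let each vehicle choose one of its $r$ proposals, uniformly and independently. If $v\in U$ lies on $k_i$ proposals of vehicle $i$, it is missed with probability
\[
\prod_i(1-k_i/r)\le\prod_i(1-1/r)^{k_i},
\]
and the right side is its final weight. So the expected number missed obeys the bound. This expectation is explicit, so we can fix the choices one vehicle at a time without increasing it.
\end{proof}

\subsection{The Routing Algorithm}

\begin{algorithm}[H]
\caption{Greedy Routing, with a fixed rational growth rate $c>1$}\label{alg}
\begin{algorithmic}[1]
\For{$b=1,\,1+\eps,\,(1+\eps)^2,\dots$, up to the first value that is at least $c$}
\State $U\gets$ the set of all destinations; start with empty routes.
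\For{$j=0,1,2,\dots$, while $U\ne\emptyset$}
\State Apply Lemma~\ref{lem:round} to $U$ with budget $bc^j$.
\State Assign each covered vertex of $U$ to one tour containing it, and remove it from $U$.
\State Append each tour to its route, in the direction cheaper for its assigned vertices.
\EndFor
\EndFor
\State \Return the cheapest solution found.
\end{algorithmic}
\end{algorithm}

Here the cost of a set of vertices is the sum of the $p$th powers of their arrival times. Once the budget exceeds $|V|\max d$, we have $N=0$, and every round at least halves $|U|$. So the algorithm runs in polynomial time.\footnote{For non-integer $p$, compare costs up to a factor $1+\eps$. This adds a factor $(1+\eps)^2$ in Lemma~\ref{lem:cost}, which is absorbed when $\eps$ is chosen.}

\begin{lemma}\label{lem:cost}
If $\rho c^p<1$, the visit times $\ell$ of Algorithm~\ref{alg} satisfy
\[
\|\ell\|_p^p\le(1+\eps)^{2p}\,f_p(c)\,\frac{1-\rho}{1-\rho c^p}\,\|\ell^*\|_p^p,
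\qquad\text{where}\qquad
f_p(c)=\frac{2^{p-1}(c^{2p}-1)}{p(c-1)^p\ln c}.
\]
\end{lemma}

\begin{proof}
Fix $\xi\in[0,1)$. Put $t_j=c^{\,j+\xi}$ for $j\in\mathbb Z$, and $\eta=(1+\eps)^2$. Consider the execution with the least $b\ge c^\xi$. Its budget in round $j$ lies between $t_j$ and $(1+\eps)t_j$, so its tours have length at most $2\eta t_j$.

Let $u_j$ be the size of $U$ after round $j$, with $u_j=n$ for $j<0$ and $u_j=0$ after the last round. Then
\begin{equation}\label{eq:rec}
u_j\le\rho u_{j-1}+(1-\rho)N(t_j)\qquad\text{for all }j\in\mathbb Z.
\end{equation}
For $j\ge0$ this follows from Lemma~\ref{lem:round}, since $N$ is nonincreasing. For $j<0$ both sides equal $n$. The sum $S=\sum_ju_jt_j^p$ is finite, and $\sum_ju_{j-1}t_j^p=c^pS$. Multiplying \eqref{eq:rec} by $t_j^p$ and summing gives
\[
S\le\frac{1-\rho}{1-\rho c^p}\sum_jN(t_j)\,t_j^p .
\]

Every vehicle starts round $j$ by time $a_j=\sum_{i<j}2\eta t_i=2\eta t_j/(c-1)$, and its tour has length at most $(c-1)a_j$. A vertex at position $x$ on the tour is reached by time $a_j+x$ in one direction, and by time $ca_j-x$ in the other. By convexity, the mean of the $p$th powers of these times is at most $(1+c^p)a_j^p/2$. The cheaper direction is no worse than the mean, so
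\[
\|\ell\|_p^p\le\frac{1+c^p}2\sum_j(u_{j-1}-u_j)\,a_j^p
=\frac{c^{2p}-1}2\Bigl(\frac{2\eta}{c-1}\Bigr)^pS .
\]
Combine the last two bounds and average over $\xi$, using
\[
\int_0^1\sum_jN(t_j)\,t_j^p\,d\xi
=\int_{-\infty}^{\infty}N(c^z)\,c^{pz}\,dz
=\sum_{v:\,\ell^*_v>0}\int_{-\infty}^{\log_c\ell^*_v}c^{pz}\,dz
=\frac{\|\ell^*\|_p^p}{p\ln c}.\qedhere
\]
\end{proof}

It remains to choose $c$. In the next two proofs the reference solution is optimal. The numerical inequalities are strict, so they leave room to take $\eps$ small, $r$ large and $c$ rational.

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Apply Lemma~\ref{lem:cost} with $\rho=0$, and note that
\[
f_2(3)=\frac{20}{\ln3}<18.21<4.27^2,
\qquad
f_p(2)=\frac{8^p-2^p}{p\ln4}<\frac{8^p}{p\ln4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
The bound in Lemma~\ref{lem:cost} increases with $\rho$, so we may assume $K>1$. As $r\to\infty$ and $\eps\to0$, its factor tends to
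\[
g_p(c)=f_p(c)\,\frac{e-1}{e-c^p},\qquad\text{for }c^p<e.
\]
For TFP, $g_2(1.385)<55.51\cdot2.148<10.92^2$. For general $p$, take $c=e^{1/(2p)}$. Then $c-1>1/(2p)$, and
\[
g_p(c)=\Bigl(\frac2{c-1}\Bigr)^p\frac{(e-1)^2}{e-\sqrt e}<2.77\,(4p)^p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Use the single execution with $b=1$ and $c=2$, and orient the tours arbitrarily. Let $x\ge1$ be the time at which an arbitrary reference route reaches its $k$th destination, and choose $j\ge0$ with $x\le2^j<2x$. By Lemma~\ref{lem:round}, at most $N(2^j)\le n-k$ destinations remain after round $j$. That round ends before time $2(1+\eps)2^{j+1}<8(1+\eps)x$. So the sorted visit times are, coordinate by coordinate, at most $8(1+\eps)$ times those of every route. The same factor follows for each monotone symmetric norm. Finally, replace $\eps$ by $\eps/8$.
\end{proof}

\section{Concluding Remarks}

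Given Lemma~\ref{lem:tour}, the single-vehicle and multi-vehicle bounds differ only in whether the constant $\rho$ in \eqref{eq:rec} is $0$ or close to $1/e$. The argument leaves two questions unanswered.
\begin{itemize}
\item Guessing $Q$ puts $1/\eps$ in the exponent of the running time. Can the same factors be reached without this enumeration?
\item The condition $\rho c^p<1$ makes the multi-vehicle factor grow linearly in $p$. Is there an equally short proof of a bound independent of $p$?
\end{itemize}

\end{document}
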